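# Optimal Investment with Nearly Perfectly Correlated Square-Root Factors: A Threshold at Feller Ratio 13/20

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bichuch and Fouque expand the value of a two-factor power utility problem around perfectly correlated factors. For correlation $1-\varepsilon$ and smooth nondegenerate coefficients, their first-order approximation has error $O(\varepsilon^2)$. We ask how accurate it is for square-root factors, which may hit zero. If both Feller ratios exceed $13/20$, and the Sharpe ratio is bounded and smooth with suitably decaying derivatives, the error is still $O(\varepsilon^2)$ and the zeroth-order strategy is still nearly optimal. The number $13/20$ cannot be lowered. When the stock is uncorrelated with the factors, we bound the order of accuracy from below by an explicit function of the Feller ratios. The bound is attained in two examples with identical factors started at the same point, one of them a double Heston model. In these examples no first-order correction exists below Feller ratio $\sqrt2-1$. Along the way we find the critical Malliavin–Sobolev exponent, capped at two, of a square-root process with any Feller ratio and a positive initial value.

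**AMS subject classification** 91G80, 60H30, 60H07.

**JEL subject classification** G11.

**Keywords** Optimal investment, asymptotic analysis, Heston model, Feller condition, Bessel flow.

## 1 Introduction

Merton's problem [15] with power utility and one stochastic factor becomes linear after the distortion transformation of Zariphopoulou [20]. With several factors, this happens only for special correlation structures [2]. Bichuch and Fouque [4] perturb around one such structure, that of perfectly correlated factors. They obtain an approximation with error $O(\varepsilon^2)$ and a strategy which loses only $O(\varepsilon^2)$.

Their theorem requires bounded smooth coefficients and factor volatilities bounded away from zero. Their explicit example is built from square-root processes, and they remark that the accuracy proof would need a further localization argument in that case. The issue matters in practice, since calibrated Heston models often violate the Feller condition (see the discussion in [16]).

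Our aim is to find out what accuracy is true when each factor is a Cox–Ingersoll–Ross process. Let $\delta$ be the dimension of such a process, which is twice its Feller ratio, so that the Feller condition is $\delta\ge2$. The answer is governed by the continuous increasing function

$$
\theta(\delta)=\begin{cases}\dfrac{(2-\delta)^2}{8(1-\delta)},&0<\delta\le\delta_*:=2-2/\sqrt3,\\[2mm] \dfrac{1+\delta+\sqrt{\delta^2+4\delta-4}}{2},&\delta_*\le\delta\le 13/10,\\[2mm] 2,&\delta\ge13/10.\end{cases}\tag{1}
$$

It equals $1$ at $\delta_\circ:=2\sqrt2-2<\delta_*$.

For $\delta_1,\delta_2>13/10$ and Sharpe ratios satisfying Assumption (A) below, Theorem 4 recovers both conclusions of [4], with any leverage $\rho\in(-1,1)$. Without leverage, and under Assumption (B), Theorem 11 shows that the order of accuracy is at least $\frac12(\theta(\delta_1)+\theta(\delta_2))$ in all dimensions. Theorem 12 gives equality in two examples with identical factors. The last two results rest on Theorem 10, which identifies $\theta(\delta)$ as the critical Malliavin–Sobolev exponent, capped at two, of the factor itself.

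The closest earlier work concerns the regularity of a single factor. Alòs and Ewald [1] prove Malliavin differentiability under the Feller condition. Geiss and Zhou [9] obtain fractional regularity for equations with Hölder coefficients by coupling the driving noise, a device we also use. Vostrikova [19] shows that the Bessel flow is continuously differentiable for $\delta>1$. Elad Altman [7] studies the moments of its derivative for $\delta<1$. The number $\delta_\circ$ appears there, and so does twice the first line of (1), as a critical moment. Rogers and Shepp [18] compute the correlation of the maxima of two correlated Brownian motions, a quantity related to the case $\delta=1$. Dimension-dependent rates are also known for time discretization [11, 12]. We know of no earlier appearance of the threshold $13/10$ or of the second line of (1).

The main idea is to follow two copies of a factor, driven by nearly identical noises, as they approach zero. They separate there with a probability which is a power of $\varepsilon$. We bound this probability from above with a two-point Lyapunov function (a general technique, see [5]) and from below by a change of measure. For one particular power of the factor, Itô's formula then expresses the remainder of the expansion as an integral of one sign, so no cancellation can occur.

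Section 2 describes the model. Section 3 proves accuracy above the threshold. Section 4 treats all dimensions without leverage, and Section 5 contains the two examples.

## 2 Models with One Stock and Two Square-Root Factors

Consider

$$
\frac{dS}{S}=\sigma(Z)\big(\lambda(Z)\,dt+dW\big),\qquad dZ_i=(\delta_i-2k_iZ_i)\,dt+2\sqrt{Z_i}\,dB_i,\quad i=1,2,\tag{2}
$$

where $\delta_i>0$, $k_i\ge0$, and $\sigma>0$ on $(0,\infty)^2$. A process $dV=\kappa(\bar v-V)dt+\xi\sqrt V\,dB$ takes this form with $Z=4V/\xi^2$ and $\delta=4\kappa\bar v/\xi^2$. As in [4], the correlations are

$$
d\langle B_1,B_2\rangle=(1-\varepsilon)\,dt,\qquad d\langle W,B_i\rangle=\rho_i\,dt,\qquad \rho_i=\rho+\rho_i^{(1)}\varepsilon,\quad|\rho|<1 .
$$

The factors are autonomous, as in the general model of [4]. The particular example in [4], where both volatilities depend on $Z_1+Z_2$, is not of the form (2).

We use the filtration of the three Brownian motions. A strategy $\pi$ is admissible if $\int\pi^2\sigma^2dt<\infty$ and the wealth, given by $dX=\pi\sigma(\lambda\,dt+dW)$, stays nonnegative. For $p<1$, $p\ne0$, put

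$$
v^\varepsilon(t,x,z)=\sup_\pi\mathbb E_{t,x,z}[X_T^p/p],\qquad \Gamma=\frac p{1-p},\qquad q=\frac1{1+\Gamma\rho^2}.
$$

We use one of two assumptions on the Sharpe ratio. The first implies the second.

**(A)** $\lambda\in C^4([0,\infty)^2)$, and $(1+z_1)^{i/2}(1+z_2)^{j/2}\partial_{z_1}^i\partial_{z_2}^j\lambda$ is bounded for $0\le i,j\le2$.

**(B)** $\lambda^2\in C^4([0,\infty)^2)$, $\Gamma\lambda^2$ is bounded above, and $\partial_{z_1}^i\partial_{z_2}^j\lambda^2$ is bounded for $0\le i,j\le2$ with $i+j\ge1$.

### 2.1 Facts About One Factor

Write $R=\sqrt Z$. The following facts are standard (see [17, Chapter XI]). All moments of $\sup_{t\le T}R_t$ are finite. By comparison with the process started at zero,

$$
\mathbb E[R_t^{-c}]\le Ct^{-c/2},\qquad 0\le c<\delta,\quad 0<t\le T.\tag{3}
$$

For $\delta>1$ we have $dR=\alpha(R)dt+dB$, with $\alpha(r)=\frac{\delta-1}{2r}-kr$.

In the clock $\int_0^te^{2ks}ds$, the process $e^{2kt}Z_t$ solves (2) with $k=0$. This time change preserves the correlation between the drivers of two copies of the factor.

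Throughout, constants do not depend on $\varepsilon$, and we set

$$
\ell(s,\gamma)=\gamma(\gamma+\delta-2)+(1-\delta)s .
$$

### 2.2 The Expansion Around Fully Correlated Factors

Let $\delta_1,\delta_2>1$. We use the variables $r_i=\sqrt{z_i}$, and subscripts on $\Psi$, $u$ and $U$ denote derivatives in these variables. The generator of $(R_1,R_2)$ is

$$
\mathcal L^\varepsilon=\tfrac12(\partial_1+\partial_2)^2-\varepsilon\,\partial_1\partial_2+\alpha_1(r_1)\partial_1+\alpha_2(r_2)\partial_2 .
$$

Start the factors at $r=(r_1,r_2)$ and drive both by the same Brownian motion $B$. Let

$$
N_s=\Gamma\rho\int_0^s\lambda(Z)\,dB+\frac\Gamma2\int_0^s\lambda^2(Z)\,du .
$$

With the Girsanov density written out, the Feynman–Kac formulas of [4] read

$$
\Psi^{(0)}(t,r)=\mathbb E\big[e^{N_{T-t}}\big],\qquad \Psi^{(1)}(t,r)=\mathbb E\int_0^{T-t}e^{N_s}f_1(t+s,R_s)\,ds .\tag{4}
$$

Writing $\Psi=\Psi^{(0)}$, the source term and the zeroth-order strategy are

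$$
f_1=-\Psi_{12}+(1-q)\frac{\Psi_1\Psi_2}{\Psi}+\Gamma\Big(\lambda+q\rho\frac{\Psi_1+\Psi_2}\Psi\Big)\sum_{i=1}^2\rho_i^{(1)}\Psi_i,
$$

$$
\pi^0=\frac{x}{(1-p)\sigma}\Big(\lambda+q\rho\frac{\Psi_1+\Psi_2}\Psi\Big).
$$

The associated equations are

$$
\mathcal A\Psi^{(0)}=0,\qquad \mathcal A\Psi^{(1)}=-f_1,\qquad \mathcal A=\partial_t+\mathcal L^0+\Gamma\rho\lambda(\partial_1+\partial_2)+\frac{\Gamma\lambda^2}{2q}.\tag{5}
$$

## 3 Proof of Accuracy Above the Threshold

### 3.1 Smoothness of the Flow

Let $R^r$ denote one factor started at $r$, and put $\omega(r)=1+r^{-2/5}$.

**Lemma 1.** *Let $\delta>13/10$. Almost surely, for every $t$, the map $r\mapsto R_t^r$ has a locally absolutely continuous derivative $J_t^r\in[0,1]$ on $(0,\infty)$. For some $m>2$, its second derivative $K_t^r\ge0$ satisfies*

$$
\Big\|\sup_t\,(R_t^r)^{3/5}K_t^r\Big\|_m\le Cr^{-2/5}.
$$

*Proof.* The first derivative is known [19, 7], but we include the short argument. Since $\alpha$ is decreasing, two solutions stay ordered and their distance does not increase. The flow, first constructed for rational $r$, therefore extends to a $1$-Lipschitz function of $r$ which solves the integral equation for all $r$ at once.

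Let $\tau^r$ be the first zero of $R^r$. For fixed $t$ we have $\{r:\tau^r>t\}=(r_*,\infty)$ for some $r_*$, and $R^r_t$ is constant in $r\le r_*$. Set $J=K=0$ from time $\tau^r$ on. Before that time the flow is smooth in $r$, with

$$
\dot J=\alpha'(R)J,\qquad \dot K=\alpha'(R)K+(\delta-1)R^{-3}J^2,\qquad J_0=1,\quad K_0=0 .
$$

In particular $K\ge0$.

Suppose $r_*>0$ and put $\tau=\tau^{r_*}$. Lévy's modulus of continuity gives $R^{r_*}_{\tau-u}\le C\sqrt{u\log(1/u)}$ for small $u$. Hence $\int_0^\tau(R^{r_*})^{-2}ds=\infty$, and $J_t^r\to0$ as $r\downarrow r_*$. So $J_t^r$ is continuous and monotone in $r$, and smooth away from $r_*$. It is therefore locally absolutely continuous.

Put $A=R^{3/5}K$ and $\hat A=R^{-2/5}J^2$. For $n\ge2$ and $t<\tau^r$, Itô's formula bounds the drift of $A^n+C_0\hat A^n$ by

$$
R^{-2}\Big[\tfrac12\ell\big(n,\tfrac{3n}5\big)A^n+n(\delta-1)A^{n-1}\hat A+\tfrac{C_0}2\ell\big(2n,-\tfrac{2n}5\big)\hat A^n\Big].
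$$

We have dropped the terms containing $k$, which are nonpositive. At $n=2$,

$$
\ell\big(2,\tfrac65\big)=\tfrac45\big(\tfrac{13}{10}-\delta\big),\qquad \ell\big(4,-\tfrac45\big)=\tfrac{24}5\big(\tfrac{13}{10}-\delta\big).
$$

Both coefficients are thus negative for some $n>2$. By Young's inequality the drift is nonpositive when $C_0$ is large. The maximal inequality for nonnegative local supermartingales gives $\mathbb P(\sup A>y)\le C_0(r^{-2/5}/y)^n$. Any $m\in(2,n)$ will do. ∎

### 3.2 Bounds on $\Psi^{(0)}$ and $\Psi^{(1)}$

**Lemma 2.** *Assume (A) and $\delta_1,\delta_2>13/10$. On $[0,T]\times(0,\infty)^2$, the functions $\Psi^{(0)}$, $1/\Psi^{(0)}$, $f_1$ and $\Psi^{(1)}$ are bounded and continuous. For $n=0,1$, the weak derivatives $\Psi^{(n)}_1,\Psi^{(n)}_2,\Psi^{(n)}_{12}$ are bounded. The equations (5) hold in the sense of distributions.*

*Proof.* We differentiate in the initial point $r$. To justify the product and chain rules, first mollify in $r$ the random fields $\lambda(Z_s)$, $\lambda^2(Z_s)$ and $f_1(t+s,R_s)$, averaging over larger values of $r_1,r_2$. The bounds below are uniform in the mollification, and the expectations converge pointwise. The bounds therefore pass to the weak derivatives of the limits.

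In either variable,

$$
\partial_r[\lambda(Z)]=2RJ\lambda_z,\qquad \partial_r^2[\lambda(Z)]=4R^2J^2\lambda_{zz}+2(J^2+RK)\lambda_z .
$$

Let $\Xi_i=1+\sup_sR_{i,s}^{3/5}K_{i,s}$. By (A) and the inequality $R/(1+R)\le R^{3/5}$, for $i,j\le2$ the derivative $\partial_1^i\partial_2^j[\lambda(Z_s)]$ is bounded by a constant, times $\Xi_1$ if $i=2$, times $\Xi_2$ if $j=2$. The same holds for $\lambda^2$.

Lemma 1 and the Burkholder–Davis–Gundy inequality now bound $\partial_1^i\partial_2^jN_s$ as follows:

- by a constant in every $L^n$, if $i,j\le1$;
- by $C\omega(r_1)$ in $L^m$, if $i=2$ and $j\le1$, and symmetrically;
- by $C\omega(r_1)\omega(r_2)$ in $L^{m/2}$, if $i=j=2$.

All moments of $e^{N_s}$ are bounded. In each term of $\partial_1^i\partial_2^je^{N_s}$, at most one factor carries $\partial_1^2$ and at most one carries $\partial_2^2$. Since $m/2>1$, Hölder's inequality gives

$$
|\partial_1^i\partial_2^j\Psi^{(0)}|\le C\,\omega(r_1)^{(i-1)_+}\,\omega(r_2)^{(j-1)_+},\qquad i,j\le2.\tag{6}
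$$

Jensen's inequality bounds $\Psi^{(0)}$ away from zero.

The function $\Psi^{(0)}$ is continuous. By (6), its derivatives $\Psi^{(0)}_1,\Psi^{(0)}_2,\Psi^{(0)}_{12}$ are locally Lipschitz in $r$, uniformly in $t$, and hence jointly continuous. So $f_1$ is continuous, and

$$
|\partial_1^i\partial_2^jf_1|\le C\omega(r_1)^i\omega(r_2)^j,\qquad i,j\le1 .
$$

The flows are monotone and $1$-Lipschitz, and they lie above the flows $R_i^0$ started at zero. By considering increments over rectangles, we get

$$
\big|\partial_1^i\partial_2^j[f_1(t+s,R_s)]\big|\le C\,\omega(R^0_{1,s})\,\omega(R^0_{2,s}),\qquad i,j\le1 .
$$

By (3) with $c=1$, the right side has $L^{5/4}$ norm at most $Cs^{-2/5}$, which is integrable in $s$. Hölder's inequality in (4) gives the bounds on $\Psi^{(1)}$. Its continuity follows by dominated convergence.

By the Markov property, both functions are viscosity solutions of (5) in the open quadrant. Ishii [13] proved that a continuous viscosity solution of a linear degenerate elliptic equation is a distribution solution, provided the second-order coefficients are locally $C^{1,1}$, the drift is locally Lipschitz, and the remaining data are continuous. This applies here in the variables $(t,r)$. ∎

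**Corollary 3.** *Under the same assumptions, and for small $\varepsilon>0$, Itô's formula holds for $\Psi^{(n)}(s,R_s)$, $n=0,1$, with bounded drift $(\partial_t+\mathcal L^\varepsilon)\Psi^{(n)}$.*

*Proof.* The drift is bounded by (5), because $\mathcal L^\varepsilon=\mathcal L^0-\varepsilon\partial_1\partial_2$. Formula (4) also defines $\Psi^{(n)}$ for negative times, so we may mollify it by averaging over earlier times and larger $r_i$. Apply Itô's formula to the mollified function.

The mollified gradient and drift converge boundedly and almost everywhere. This suffices because $R_s$ has a density: $\mathcal L^\varepsilon$ is elliptic in the open quadrant, and the axes carry no mass. The commutator of the mollification with $\alpha_i\partial_i$ tends to zero pointwise. It is dominated by $C(1+1/r_i)$, which is integrable along the path by (3). ∎

### 3.3 Upper and Lower Bounds for the Value

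**Theorem 4.** *Assume (A) and $\delta_1,\delta_2>13/10$. For small $\varepsilon>0$, uniformly in $t\in[0,T]$, $x>0$ and $z\in(0,\infty)^2$,*

$$
\Big|v^\varepsilon-\frac{x^p}p\big(\Psi^{(0)}+\varepsilon\Psi^{(1)}\big)^q\Big|\le Cx^p\varepsilon^2,\qquad 0\le v^\varepsilon-\mathbb E\Big[\frac{(X_T^{\pi^0})^p}p\Big]\le Cx^p\varepsilon^2 .
$$

*Proof.* Put $u^0=q\log\Psi^{(0)}$, $u^1=q\Psi^{(1)}/\Psi^{(0)}$ and $U=u^0+\varepsilon u^1$, so that $U(T,\cdot)=0$. Define

$$
H^\varepsilon(\zeta)=\tfrac12(\zeta_1+\zeta_2)^2-\varepsilon\zeta_1\zeta_2+\tfrac\Gamma2(\lambda+\rho_1\zeta_1+\rho_2\zeta_2)^2,\qquad \mathfrak e=(\partial_t+\mathcal L^\varepsilon)U+H^\varepsilon(\nabla U).
$$

The residual $\mathfrak e$ is a polynomial in $\varepsilon$. Its constant term is $q\mathcal A\Psi^{(0)}/\Psi^{(0)}=0$, and its linear coefficient is $q(\mathcal A\Psi^{(1)}+f_1)/\Psi^{(0)}=0$. The other coefficients involve only $\lambda$, $\nabla u^0$, $\nabla u^1$ and $u^1_{12}$. Lemma 2 gives $|\mathfrak e|\le C\varepsilon^2$.

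We conclude by a change of measure, as in Guasoni and Robertson [10]. Let

$$
\varphi^*=\frac{\lambda+\rho_1U_1+\rho_2U_2}{1-p}.
$$

For a strategy with bounded exposure $\varphi=\pi\sigma/X$, Corollary 3 and Itô's formula give

$$
X_T^p=x^p\exp\Big(U(t,r)+\int_t^T\Big[\mathfrak e-\frac{p(1-p)}2(\varphi-\varphi^*)^2\Big]ds\Big)\,\mathcal E^\varphi_T .\tag{7}
$$

Here $\mathcal E^\varphi$ is the stochastic exponential of $\int(p\varphi\,dW+U_1dB_1+U_2dB_2)$, and it is a true martingale. The exposure of $\pi^0$ is bounded and equals $\varphi^*+O(\varepsilon)$. So $\pi^0$ is admissible, and its expected utility is $\frac{x^p}pe^{U+O(\varepsilon^2)}$.

Let $X^*$ be the wealth with exposure $\varphi^*$, and let $d\mathbb Q=\mathcal E_T^{\varphi^*}d\mathbb P$. Under $\mathbb Q$ we have $\lambda\,ds+dW=\varphi^*ds+dW^{\mathbb Q}$. Thus $X/X^*$ is a nonnegative $\mathbb Q$-local martingale for every admissible wealth $X$. By Jensen's inequality, $\mathbb E^{\mathbb Q}[(X_T/X_T^*)^p/p]\le1/p$. Combining this with (7) for $X^*$ gives

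$$
v^\varepsilon\le\frac{x^p}pe^{U+O(\varepsilon^2)} .
$$

Finally, $e^U=(\Psi^{(0)}+\varepsilon\Psi^{(1)})^q+O(\varepsilon^2)$. ∎

## 4 Accuracy in All Dimensions

For a function $\psi$ bounded near zero, define its *order* by

$$
\operatorname{ord}\psi=\sup\{a\in[0,2]:\ \psi(\varepsilon)=\psi(0)+c\,\varepsilon+O(\varepsilon^a)\text{ for some }c\}.
$$

This measures the best accuracy of any first-order approximation. We write $x_\varepsilon\preceq y_\varepsilon$ if $x_\varepsilon=O(\varepsilon^{-\iota}y_\varepsilon)$ for every $\iota>0$. From now on, the factors start at time $0$ from fixed positive values.

### 4.1 Separation of Two Copies of a Factor

Here $R_1,R_2$ have the same dimension $\delta>0$ and the same initial value $r>0$, and $k=0$. Their drivers have correlation $1-\varepsilon$. Put

$$
M=R_1\vee R_2,\qquad \eta=\frac{|R_1-R_2|}M,\qquad I(\mu,s)=\mathbb E\int_0^TM^{\mu-2}\eta^s\,dt .
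$$

We also use $\bar R=\sqrt{R_1R_2}$ and $y=\frac12\log(R_1/R_2)$, so that $R_1^c-R_2^c=2\bar R^c\sinh cy$.

Let $|\beta|<1$ and $b=1+\beta$, with $b+\delta-2>0$. Apply Itô's formula to $(Z_i+h)^{b/2}$ and let $h\downarrow0$, using (3). This gives

$$
dR_i^b=bR_i^\beta dB_i+\tfrac12b(b+\delta-2)R_i^{b-2}dt .
$$

Let $Y=R_1^b-R_2^b$. Since $\sinh(by)\sinh((2-b)y)=\sinh^2y-\sinh^2\beta y$, the drift of $|Y|^s$ on $\{Y\neq0\}$ is

$$
sb|Y|^{s-2}\bar R^{2\beta}\Big[(s-1)b\,(\varepsilon+2\sinh^2\beta y)-2(b+\delta-2)(\sinh^2y-\sinh^2\beta y)\Big].\tag{8}
$$

We will also use

$$
|Y|\asymp M^b\eta,\qquad 4\bar R^{2\beta}\sinh^2y=M^{2\beta}\eta^2(1-\eta)^{\beta-1}.\tag{9}
$$

**Lemma 5.** *Let $s>1$, $|\gamma|<s$ and $\ell(s,\gamma)<0$. For every $\mu\ge s+\gamma$,*

$$
\mathbb E\int_0^TM^{\mu-2}\eta^s(1-\eta)^{\gamma/s-1}dt\preceq\varepsilon^{s/2}.
$$

*Proof.* Take $\beta=\gamma/s$, and suppose first that $\mu=s+\gamma=bs$. The identity

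$$
\ell(s,\gamma)/s=(s-1)\beta^2-(b+\delta-2)(1-\beta)\tag{10}
$$

shows that $b+\delta-2>0$. Since $\sinh^2\beta y\le\beta^2\sinh^2y$, the bracket in (8) is at most

$$
b\Big[(s-1)\varepsilon+\frac{2\ell(s,\gamma)}s\sinh^2y\Big].
$$

Let $\mathcal D$ be the integrand in the statement. By (9), there are $L\ge2$ and $c>0$ such that (8) is at most $-c\mathcal D$ on $\{|y|\ge L\sqrt\varepsilon\}$.

Choose a smooth $\chi\ge0$ which vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put $V=|Y|^s\chi(y/\sqrt\varepsilon)$. On $\{|y|\le L\sqrt\varepsilon\}$ we have $V=\bar R^\mu h(y)$, with $h^{(j)}=O(\varepsilon^{(s-j)/2})$ for $j\le2$. On that set, $y$ has drift $O(\sqrt\varepsilon\bar R^{-2})$ and quadratic variation rate $O(\varepsilon\bar R^{-2})$. For $\log\bar R$, both are $O(\bar R^{-2})$. Hence, everywhere,

$$
\text{drift of }V\le-c\mathcal D+C\varepsilon^{s/2}M^{\mu-2}.
$$

As a function of $(R_1^b,R_2^b)$, $V$ is homogeneous of degree $s$ and is $C^2$ away from the origin. Itô's formula is justified by cutting it off near the origin. The resulting drifts are dominated by $C_\varepsilon M^{b(s-1)}(R_1^{b-2}+R_2^{b-2})$, which is integrable.

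Now $V\ge0$ and $V_0=0$. Also $\mathbb E\int M^{\mu-2}dt\le C$, because $\mu>b>\max(0,2-\delta)$. Therefore $\mathbb E\int\mathcal D\,dt\le C\varepsilon^{s/2}$.

For larger $\mu$, split according to whether $M\le\varepsilon^{-\iota}$. The complement contributes less than any power of $\varepsilon$. Indeed, $M$ has all moments, $(1-\eta)^{\beta-1}\le M^{1-\beta}(R_1^{b-2}+R_2^{b-2})$, and by (3) some power greater than one of $R_i^{b-2}$ is integrable. ∎

**Lemma 6.** *Let $\nu=(1-\delta)/2$, $w>\max(0,-\nu)$ and $\mu,s>0$. Then*

$$
I(\mu,s)\succeq\varepsilon^{\kappa/2},\qquad \kappa=\frac{\frac12(1-\delta/2-w)^2+\mu w}{\nu+w}.
$$

*Proof.* We force the pair towards zero at logarithmic speed $w$. Put $\xi=(R_1+R_2)/2$ and $\zeta=(R_1-R_2)/2$, and use the clock $u=(1-\varepsilon/2)\int\xi^{-2}dt$. Before either factor vanishes,

$$
d\log\xi=dW^+-(\tfrac12+A)\,du,\qquad d\zeta=A\zeta\,du+\sqrt{\frac{\varepsilon}{2-\varepsilon}}\;\xi\,dW^-,
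$$

where $W^\pm$ are independent Brownian motions and

$$
A=\frac{\nu}{(1-\varepsilon/2)(1-\zeta^2/\xi^2)}.
$$

Fix a small $\iota>0$, and let $\tau$ be the first clock time at which $|\zeta|=\iota\xi$. In $A$, replace $\zeta^2/\xi^2$ by its minimum with $\iota^2$. The modified system exists for all $u$ and agrees in law with the original one up to $\tau$. It satisfies $|A-\nu|\le\iota$ for small $\iota$ and $\varepsilon$. Constants denoted by $c$ may depend on $\iota$. Set

$$
\bar u=\frac{\log(1/\varepsilon)}{2(\nu+w-3\iota)} .
$$

Let $\mathbb Q$ be the locally equivalent law under which $\log\xi_u=\log r+\tilde W_u-wu$, with $\tilde W$ and $W^-$ independent Brownian motions. For large $L$, the event

$$
E_0=\Big\{\int_0^\infty\xi^2du\le T/4,\quad |\tilde W_u|\le L+\iota u\ \text{ for all }u\Big\}
$$

has a positive $\mathbb Q$-probability which does not depend on $\varepsilon$. Variation of constants gives

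$$
\zeta_{\bar u}=\sqrt{\frac\varepsilon{2-\varepsilon}}\;e^{\int_0^{\bar u}A}\,\mathcal N_{\bar u},\qquad \mathcal N_u=\int_0^ue^{-\int_0^vA}\,\xi_v\,dW_v^- .
$$

Condition on a path of $\tilde W$ in $E_0$. Then $\mathcal N$ is a martingale, and its bracket at $\bar u$ lies between two positive constants, because $\nu+w>2\iota$. The Burkholder–Davis–Gundy and Paley–Zygmund inequalities give $|\mathcal N_{\bar u}|\ge c$ with conditional probability at least $c$.

When this happens, $|\zeta_{\bar u}|/\xi_{\bar u}\ge c\sqrt\varepsilon\,e^{(\nu+w-2\iota)\bar u}=ce^{\iota\bar u}$. So $\tau\le\bar u$ for small $\varepsilon$. Thus $\mathbb Q(E)\ge c$, where

$$
E=\big\{\tau\le\bar u,\ \text{ the real time at }\tau\text{ is at most }T/2,\ \ ce^{-(w+\iota)\bar u}\le\xi_\tau\le re^L\big\}.
$$

Up to $\bar u$, we have $d\mathbb P/d\mathbb Q=\exp(-\int h\,d\tilde W-\frac12\int h^2du)$, with $h=\frac12+A-w$. By Chebyshev's inequality, $\mathbb Q(|\int_0^{\bar u}h\,d\tilde W|>\iota\bar u)\to0$. Hence, with $C$ independent of $\iota$,

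$$
\mathbb P(E)\ge c\exp\Big(-\big[\tfrac12(1-\delta/2-w)^2+C\iota\big]\bar u\Big).
$$

Return to the original system. At $\tau$ we have $\eta=2\iota/(1+\iota)>\iota$. By the strong Markov property and Brownian scaling, with conditional probability at least $1/2$ we keep $\eta\ge\iota$ and $M\asymp\xi_\tau$ for a further real time $c\xi_\tau^2\le T/2$. Therefore

$$
I(\mu,s)\ge c\,e^{-\mu(w+\iota)\bar u}\,\mathbb P(E).
$$

Since $\iota$ is arbitrary, the lemma follows. ∎

Write $\theta=\theta(\delta)$. For $\delta>\delta_\circ$, we fix from now on

$$
D=\sqrt{\delta^2+4\delta-4},\qquad \beta=\frac{2-\delta+D}4\in(0,1),\qquad \mu_0=2+2\beta,\qquad s_0=1+\delta+D .
$$

Direct calculation gives

$$
\ell(s,\mu_0-s)=(s-2)(s-s_0),\qquad D>2(1-\delta)\iff\delta>\delta_* .\tag{11}
$$

**Corollary 7.**

*(a) $I(\mu,4)\preceq\varepsilon^\theta$ for $\mu\ge4$. If $\delta\le\delta_\circ$, then also $I(6,2)\preceq\varepsilon^\theta$.*

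*(b) If $\delta>\delta_\circ$, then $\mathbb E\int_0^TM^{2\beta}\eta^4(1-\eta)^{\beta-1}dt\preceq\varepsilon^\theta$.*

*(c) If $\delta\le\delta_*$, then $I(\mu,4)\succeq\varepsilon^\theta$ for every $\mu>0$.*

*(d) If $\delta_*<\delta<13/10$, then $I(\mu_0,4)\succeq\varepsilon^\theta$. Moreover, there is $\theta'>\theta$ such that $I(\mu,4)=O(\varepsilon^{\theta'})$ for $\mu\ge4$.*

*Proof.* For (a) and (b), apply Lemma 5 with $s$ slightly below $2\theta\in(1,4]$, choosing $\gamma$ as follows.

- If $\delta\le\delta_*$, take $\gamma=1-\delta/2$. Then $\ell(s,\gamma)=(1-\delta)(s-2\theta)<0$. For $\delta\le\delta_\circ$ we have $s<2$ and $s+\gamma<3$. For $\delta_\circ<\delta\le\delta_*$ we have $2\theta-2=D^2/(4(1-\delta))\le D/2$, so $s+\gamma\le\mu_0$.
- If $\delta>\delta_*$, take $\gamma=\mu_0-s$. Since $2\theta=\min(s_0,4)$, (11) gives $\ell(s,\gamma)<0$.

Whenever $\delta>\delta_\circ$, these choices satisfy $s>2$ and $s+\gamma\le\mu_0<4$, hence $\gamma/s\le\beta$. This proves (a) and (b).

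For (c), let $w\downarrow0$ in Lemma 6.

For (d), put $\gamma_0=\mu_0-s_0$ and $w=1-\delta/2-\gamma_0=\delta-1+D/2$. By (11), both $w$ and $\nu+w=(\delta-1+D)/2$ are positive. Also

$$
\tfrac12\gamma_0^2+\mu_0w-s_0(\nu+w)=-\tfrac12\ell(s_0,\gamma_0)=0 .
$$

So Lemma 6 applies with $\mu=\mu_0$ and $\kappa=s_0=2\theta$. Finally, $\partial_\gamma\ell(s_0,\gamma_0)=-2w<0$. There is thus a pair $(s,\gamma)$ near $(s_0,\gamma_0)$ with $s_0<s<4$, $s+\gamma<4$ and $\ell(s,\gamma)<0$. Apply Lemma 5 to this pair. ∎

### 4.2 Regularity of a Factor on Wiener Space

Let $F$ be a square-integrable functional of a Brownian motion $B$, possibly Hilbert-valued, with chaos expansion $\sum F_n$. Recall that $F\in\mathbb D^{a,2}$ means $\sum n^a\|F_n\|_2^2<\infty$. Put

$$
\operatorname{reg}F=\sup\{a\in[0,2]:F\in\mathbb D^{a,2}\}.
$$

Let $F'$ be the same functional of a Brownian motion $B'$ having correlation $1-\varepsilon$ with $B$. Define

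$$
\Delta_\varepsilon F=F-\mathbb E[F'\mid B]=\sum_n\big(1-(1-\varepsilon)^n\big)F_n .
$$

Since $\|\Delta_\varepsilon F\|_2^2\asymp\sum\min(1,n\varepsilon)^2\|F_n\|_2^2$, the number $\operatorname{reg}F$ is also the supremum of the $a\le2$ for which $\|\Delta_\varepsilon F\|_2^2=O(\varepsilon^a)$.

We need two general lemmas. The first is the classical stability of the Cauchy equation (see [8]).

**Lemma 8.** *Let $\psi$ be bounded near zero and $a\in(0,2)\setminus\{1\}$. Then $\psi(\varepsilon)=\psi(0)+c\varepsilon+O(\varepsilon^a)$ for some $c$ if and only if*

$$
\psi(0)-\psi(\varepsilon)-\psi(\varepsilon')+\psi(\varepsilon+\varepsilon'-\varepsilon\varepsilon')=O\big((\varepsilon+\varepsilon')^a\big).\tag{12}
$$

*Consequently, $\operatorname{reg}F$ is the order of $\varepsilon\mapsto\mathbb E\langle F,F'\rangle$, and also of $\varepsilon\mapsto\mathbb E\|F-F'\|^2$.*

*Proof.* Necessity is clear. For sufficiency, put $\phi(h)=\psi(1-e^{-h})-\psi(0)$, so that

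$$
\phi(h+h')-\phi(h)-\phi(h')=O((h+h')^a).
$$

If $a<1$, iteration gives $|\phi(h)|\le2^{-n}|\phi(2^nh)|+Ch^a$. Choose $2^nh$ of order one. If $a>1$, then $2^n\phi(2^{-n}h)$ converges to a function within $O(h^a)$ of $\phi$. This limit is bounded and additive near zero, hence linear.

For $\psi=\mathbb E\langle F,F'\rangle$, the left side of (12) is $\mathbb E\langle\Delta_\varepsilon F,\Delta_{\varepsilon'}F\rangle$. This gives the last assertion. ∎

The second lemma is an inequality of Gagliardo–Nirenberg type.

**Lemma 9.** *If $F$ is real-valued with all moments finite, and $\operatorname{reg}F>a$, then $\mathbb E|F-F'|^4=O(\varepsilon^a)$.*

*Proof.* Let $\mathcal P_h$ be the Ornstein–Uhlenbeck semigroup and $e^{-h}=1-\varepsilon$, so that $\Delta_\varepsilon=1-\mathcal P_h$. Splitting at the level $s^{-\iota}$ and using the higher moments gives $\|(1-\mathcal P_s)F\|_4\le Cs^{a/4}$.

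For $H\in L^4$, with $\mathbf D$ the Malliavin derivative,

$$
\|\mathcal P_sH-(\mathcal P_sH)'\|_4\le C\sqrt h\,\|\mathbf D\mathcal P_sH\|_4\le C\sqrt{h/s}\,\|H\|_4 .
$$

The first inequality follows by differentiating along the rotation from $B$ to $B'$, whose angle is $O(\sqrt h)$. This is the Maurey–Pisier argument. The second follows from the reverse Poincaré inequality $|\mathbf D\mathcal P_sH|^2\le(e^{2s}-1)^{-1}\mathcal P_s(H^2)$ (see [3, Section 4.7]).

Choose $n$ with $2^nh\in[1,2)$ and write

$$
F=(1-\mathcal P_h)F+\sum_{j=0}^{n-1}\mathcal P_{2^jh}(1-\mathcal P_{2^jh})F+\mathcal P_{2^nh}F .
$$

Then $\|F-F'\|_4\le Ch^{a/4}\sum_{j\ge0}2^{j(a/4-1/2)}+C\sqrt h$. This is $O(h^{a/4})$ because $a<2$. ∎

**Theorem 10.** *Let $Z$ be a factor as in (2), with $\delta>0$ and $Z_0>0$. For every $T>0$,*

$$
\operatorname{reg}Z_T=\theta(\delta).
$$

*The same holds for the path of $Z$, viewed as an element of $L^2(0,T)$.*

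*Proof.* By the time change and Lemma 8, we may take $k=0$. We apply Section 4.1 to the pair $(R,R')$. Let $a_j(T)$ be the value of $\operatorname{reg}$ for the path of $R^j$ in $L^2(0,T)$.

From $Z_t=Z_0+\delta t+2\int_0^tR\,dB$ we get

$$
\|(Z_t)_{n+1}\|_2^2=4\int_0^t\|(R_u)_n\|_2^2\,du .
$$

These norms increase with $t$. Consequently

$$
a_2(2T)\le\operatorname{reg}Z_T=a_1(T)\le a_2(T).
$$

It suffices to prove $a_2\ge\theta$ and $a_1\le\theta$ for all horizons. The second inequality is trivial when $\delta\ge13/10$.

*Step 1: small dimensions.* Note that $|Z-Z'|\asymp M^2\eta$. If $\delta\le\delta_\circ$, then $\mathbb E\int|Z-Z'|^2dt\asymp I(6,2)\preceq\varepsilon^\theta$. So $a_2\ge\theta$.

Let $\delta\le\delta_*$, and suppose $\operatorname{reg}Z_T>a>\theta$. Since $Z-Z'$ is a martingale, Lemma 9 gives

$$
I(10,4)\le C\,\mathbb E|Z_T-Z_T'|^4=O(\varepsilon^a).
$$

This contradicts Corollary 7(c). So $a_1\le\theta$.

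*Step 2: a remainder of one sign.* Let $\delta>\delta_\circ$ and $b=1+\beta$. By (10) and (11), $b+\delta-2=\beta^2/(1-\beta)>0$. Formula (8) with $s=2$, which also holds where $Y=0$, shows that the drift of $Y^2$ is $b^2\varepsilon(R_1^{2\beta}+R_2^{2\beta})-\mathcal R$. Here

$$
\mathcal R=b^2\varepsilon\,(R_1^\beta-R_2^\beta)^2+\frac{4b}{1-\beta}\bar R^{2\beta}\big(\beta^2\sinh^2y-\sinh^2\beta y\big)\ge0 .
$$

The marginal laws do not depend on $\varepsilon$. So, for a constant $c$,

$$
\mathbb E\int_0^TY^2dt=c\,\varepsilon-\int_0^T(T-t)\,\mathbb E\mathcal R_t\,dt .\tag{13}
$$

We have $\beta^2\sinh^2y-\sinh^2\beta y\asymp\eta^2\sinh^2y$. By (9), the second term of $\mathcal R$ is therefore comparable to $M^{2\beta}\eta^4(1-\eta)^{\beta-1}$. The first term is at most $CM^{2\beta}(\varepsilon^2+\eta^4)$.

By Corollary 7(b), the last integral in (13) is $\preceq\varepsilon^\theta$, so $a_b\ge\theta$. If $\delta_*<\delta<13/10$, it is also $\succeq\varepsilon^\theta$, by Corollary 7(d) on $[0,T/2]$. As $\theta>1$, no other linear coefficient can do better than $c$. So $a_b=\theta$ in that range.

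*Step 3: changing the power.* For $(i,j)=(1,b)$ or $(b,2)$, homogeneity and Taylor's formula give

$$
\Big|R'^j-R^j-\frac jiR^{j-i}(R'^i-R^i)\Big|\le CM^j\eta^2 .
$$

Condition on $B$, and truncate at $R\le\varepsilon^{-\iota}$. With norms in $L^2(\Omega\times[0,T])$, we obtain

$$
\|\Delta_\varepsilon R^j\|^2\preceq\|\Delta_\varepsilon R^i\|^2+I(2j+2,4)+\varepsilon^2 .
$$

The pair $(b,2)$ and Corollary 7(a) give $a_2\ge\theta$ for all $\delta>\delta_\circ$.

Let $\delta_*<\delta<13/10$. If $a_1>\theta$, the pair $(1,b)$ and the second part of Corollary 7(d) would give $a_b>\theta$. This contradicts Step 2, so $a_1\le\theta$. ∎

### 4.3 The Value Function Without Leverage

Suppose $\rho_1=\rho_2=0$. Given the factor paths, the investor faces Merton's problem with deterministic coefficients. Its optimal exposure $\lambda/(1-p)$ is adapted, so it is also optimal in the original problem. Thus

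$$
v^\varepsilon=\frac{x^p}p\,\psi(\varepsilon),\qquad \psi(\varepsilon)=\mathbb E\,\Phi(Z_1,Z_2),\qquad \Phi(Z_1,Z_2)=\exp\Big(\frac\Gamma2\int_0^T\lambda^2(Z_1,Z_2)\,dt\Big).\tag{14}
$$

**Theorem 11.** *Assume (B) and $\rho_1=\rho_2=0$. For all $\delta_1,\delta_2>0$ and all positive initial values,*

$$
\operatorname{ord}v^\varepsilon\ge\tfrac12\big(\theta(\delta_1)+\theta(\delta_2)\big).
$$

*Proof.* Let $B'$ and $B''$ be conditionally independent given $B$, with correlations $1-\varepsilon$ and $1-\varepsilon'$ with $B$. Their mutual correlation is $(1-\varepsilon)(1-\varepsilon')$. Put

$$
h_1=Z_1(B')-Z_1(B),\qquad h_2=Z_2(B'')-Z_2(B).
$$

The left side of (12) is the expected increment, over the unit square, of

$$
(s_1,s_2)\mapsto\Phi\big(Z_1(B)+s_1h_1,\ Z_2(B)+s_2h_2\big).
$$

In each variable, apply Taylor's formula at zero to first order, with integral remainder. This produces four terms. If a term is differentiated only once in $s_i$, it is linear in $h_i$. By conditional independence, $h_i$ may then be replaced by $\mathbb E[h_i\mid B]$.

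By (B) and Hölder's inequality, each term is bounded by a constant times a product of two norms, one for each variable. A variable differentiated once contributes the $L^2(0,T)$ norm of its direction. A variable differentiated twice contributes the square of the $L^4(0,T)$ norm. The left side of (12) is therefore at most $C\,\mathbb E[m_1m_2]$ in absolute value, where

$$
m_i=\big\|\mathbb E[h_i\mid B]\big\|_{L^2(0,T)}+\mathbb E\big[\|h_i\|_{L^4(0,T)}^2\mid B\big].
$$

Theorem 10, Corollary 7(a) with $\mu=10$, and the time change give $\mathbb Em_1^2\preceq\varepsilon^{\theta(\delta_1)}$. The same bound holds for $m_2$, with $\varepsilon'$ and $\delta_2$. The Cauchy–Schwarz inequality and Lemma 8 finish the proof. ∎

## 5 Two Examples with Exact Order

Let both factors have the same parameters $(\delta,k)$ and the same positive initial value. Let $\rho_1=\rho_2=0$ and

$$
\lambda^2(z_1,z_2)=c_0+c_1\big(g(z_1)+g(z_2)\big),\qquad c_1>0 .
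$$

We consider two cases.

**(E1)** $g(z)=z/(1+z)$, $c_0>0$, and any $p<1$, $p\ne0$. This Sharpe ratio satisfies (A).

**(E2)** $g(z)=z$, $c_0\ge0$, and $p<0$. This Sharpe ratio satisfies (B). For $c_0=0$ it arises in a double Heston model, with variance proportional to $Z_1+Z_2$ and excess return proportional to variance.

**Theorem 12.** *In both examples, $\operatorname{ord}v^\varepsilon=\theta(\delta)$ for every $\delta>0$. In particular:*

*(i) if $\delta<13/10$, no first-order approximation has error $O(\varepsilon^2)$;*

*(ii) if $\delta<2\sqrt2-2$, the quotient $(v^\varepsilon-v^0)/\varepsilon$ is unbounded as $\varepsilon\downarrow0$.*

*Proof.* Theorem 11 gives the lower bound. Put $\bar c=\Gamma c_1/2$ and

$$
G=\exp\Big(\bar c\int_0^Tg(Z)\,dt\Big),
$$

which is bounded. By (14), $v^\varepsilon$ is a nonzero constant times $\mathbb E[GG']$. Hence $\operatorname{ord}v^\varepsilon=\operatorname{reg}G$.

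Suppose $\operatorname{reg}G>a>\theta$. We will show that $Z$ is then more regular than Theorem 10 allows. Write

$$
G_t=\mathbb E[G\mid\mathcal F_t]=e^{\bar c\int_0^tg(Z)ds}\,\phi(t,Z_t),\qquad \Lambda=\log\phi .
$$

Conditioning on the past preserves each chaos, and $G_t-G_t'$ is a martingale. With Lemma 9, this gives, uniformly in $t$,

$$
\|\Delta_\varepsilon G_t\|_2^2+\mathbb E|G_t-G_t'|^4=O(\varepsilon^a).\tag{15}
$$

*Step 1: bounds on $\phi$.* We claim that $\phi,\phi_z,\phi_{zz}$ are bounded, and that for $t\le T/2$

$$
\phi\ge C^{-1}e^{-Cz},\qquad \Lambda_z/\bar c\ge C^{-1}g'(z)\ge C^{-1}(1+z)^{-2}.\tag{16}
$$

In (E2), the bond price formula of [6] shows that $\Lambda$ is affine in $z$, with negative slope for $t<T$. This proves the claim.

In (E1), $\phi$ lies between two positive constants. The semigroup of the factor satisfies $\partial_z\mathcal Q_s^\delta=e^{-2ks}\mathcal Q_s^{\delta+2}\partial_z$, as one checks on exponentials. Hence the Duhamel series for $\phi$ converges in $C_b^2$, and

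$$
\phi_z(t,z)=\bar c\;\mathbb E_z^{\delta+2}\int_0^{T-t}e^{\int_0^s(\bar cg(Z)-2k)du}\,g'(Z_s)\,\phi(t+s,Z_s)\,ds,
$$

where the expectation is for a factor of dimension $\delta+2$. Jensen's inequality gives $\mathbb E_z^{\delta+2}g'(Z_s)\ge(1+z+(\delta+2)s)^{-2}$, and (16) follows.

*Step 2: localization.* Fix $t_0\le T/2$, and let

$$
\Omega_0=\Big\{\sup_{t\le t_0}Z_t\le16\,t_0\log(1/\varepsilon)\Big\}.
$$

The factor is dominated by a squared Bessel process $\hat Z$, for which $\mathbb Ee^{\hat Z_{t_0}/(4t_0)}<\infty$. Doob's inequality gives $\mathbb P(\Omega_0^c)=O(\varepsilon^4)$. By the Cauchy–Schwarz inequality, $\Omega_0^c$ and its analogue for $Z'$ contribute $O(\varepsilon^2)$ to the moments below.

On $\Omega_0$, for $t\le t_0$, (16) gives $1/G_t\le C\varepsilon^{-C_1t_0}$, with $C_1$ independent of $t_0$. It also gives $1/|\Lambda_z|\le C\log^2(1/\varepsilon)$ for $z\le16\,t_0\log(1/\varepsilon)$.

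*Step 3: inversion.* We have

$$
\log G_t-\log G_t'=\Lambda(t,Z_t)-\Lambda(t,Z_t')+\bar c\int_0^t\big(g(Z)-g(Z')\big)ds .
$$

By (16), $|g(Z_s)-g(Z_s')|\le C|\Lambda(s,Z_s)-\Lambda(s,Z_s')|$. Gronwall's lemma then bounds the $L^4(0,t_0)$ norm of $\Lambda(\cdot,Z)-\Lambda(\cdot,Z')$ by a constant times that of $\log G_\cdot-\log G'_\cdot$. With (15) and Step 2, this gives

$$
\mathbb E\int_0^{t_0}|Z-Z'|^4dt\preceq\varepsilon^{a-4C_1t_0}.\tag{17}
$$

Next, expand $G_t$ to first order in the path of $Z$, and condition on $B$:

$$
\Delta_\varepsilon G_t=G_t\Big[\Lambda_z(t,Z_t)\,\Delta_\varepsilon Z_t+\bar c\int_0^tg'(Z_s)\,\Delta_\varepsilon Z_s\,ds\Big]+\mathcal E_t .
$$

The function $\bar cg$ is bounded above, and $g',g'',\phi,\phi_z,\phi_{zz}$ are bounded. Hence

$$
|\mathcal E_t|\le C\,\mathbb E\Big[|Z_t-Z_t'|^2+\int_0^t|Z-Z'|^2ds\ \Big|\ B\Big].
$$

On $\Omega_0$, divide by $G_t$ and apply Gronwall's lemma to $\Lambda_z\Delta_\varepsilon Z$, using (16) again. By (15) and (17),

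$$
\mathbb E\int_0^{t_0}|\Delta_\varepsilon Z_t|^2dt\preceq\varepsilon^{a-6C_1t_0}.
$$

For small $t_0$ the exponent exceeds $\theta$. This contradicts Theorem 10. ∎

Some values of the order in these examples are as follows.

| Feller ratio $\delta/2$ | $\downarrow0$ | $1/4$ | $\sqrt2-1$ | $1/2$ | $\ge13/20$ |
|---|---|---|---|---|---|
| Order $\theta$ | $1/2$ | $9/16$ | $1$ | $3/2$ | $2$ |

**Remark.** For $\delta<13/10$, example (E1) satisfies every hypothesis of Theorem 4 except the one on the dimensions. So $13/10$ cannot be replaced there by any smaller number.

## 6 Conclusion

For square-root factors, the expansion around perfect correlation does not need the Feller condition. Under (A), it keeps its full accuracy and its nearly optimal strategy as long as both Feller ratios exceed $13/20$. Below that value, rare separations of the factors near zero can dominate the error. In the two examples they reduce the order to exactly $\theta(\delta)$.

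Two points remain open. Our results below the threshold assume that the stock is uncorrelated with the factors. Also, an order does not detect logarithmic factors. We have therefore not decided whether the error is $O(\varepsilon^2)$ at $\delta=13/10$, or whether the first-order correction exists at $\delta=2\sqrt2-2$.
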